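\documentclass[twoside,11pt]{article}
\usepackage{jmlr2e}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\def\R{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\QQ{\mathbb{Q}}
\def\Normal{\mathcal{N}}
\def\Tan{\mathcal{T}}
\def\a{\boldsymbol{a}}
\def\s{\boldsymbol{s}}
\def\w{\boldsymbol{w}}
\def\bxi{\boldsymbol{\xi}}
\newcommand{\KLM}[2]{\mathrm{KL}(#1\,\|\,#2)}

\ShortHeadings{Monotonic Improvement with Unbounded Advantages}{}
\firstpageno{1}

\begin{document}

\title{Sharp Monotonic Improvement Bounds for Trajectory-based Policy Optimization with Unbounded Advantages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\editor{-}
\maketitle

\begin{abstract}
Trajectory-based policy optimization updates a linear-Gaussian controller under a bound $\epsilon$ on the expected Kullback-Leibler (KL) divergence at each of $T$ time-steps. The improvement guarantee for this update, like later trust region bounds, contains a maximum of the advantage over the state space. That maximum is typically infinite even for linear dynamics and quadratic rewards. In this article we replace it by a standard deviation under the current policy. The dynamics are arbitrary, provided that the current state distributions are sub-Gaussian. We find the optimal coefficient of the new bound as a function of the total step-size. It does not depend on the dimensions, and it is finite if and only if the total step-size is below $\frac12\log2-\frac14$. The exact threshold is also found for every higher moment. We then lower the penalty from order $\sqrt\epsilon$ to order $\sigma T\epsilon$, where $\sigma$ is at most the standard deviation of the return, and show that this remains true when the Q-Function is replaced by its quadratic least squares fit. The result is an explicit step-size that guarantees improvement and is optimal up to an absolute constant for Gaussian states.
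\end{abstract}

\section{Introduction}
\label{sec:intro}
Time-dependent linear-Gaussian controllers are a standard policy class in continuous control. The MOTO algorithm of \citet{Akrour18} learns them without a model of the dynamics. It fits a quadratic Q-Function and maximizes it, while keeping the expected KL between the next policy $p$ and the current policy $q$ below $\epsilon$ at each time-step. If the state distributions of both policies are Gaussian, their Theorem~4 states that
\begin{equation}
\label{eq:old}
J(p)-J(q)\ge L(p)-\sum_{t=1}^T\delta_t\,\mathcal O(\sqrt\epsilon).
\end{equation}
Here $J$ is the policy return, $L(p)$ is the expected advantage of $p$ on the states of $q$, and $\delta_t$ is the maximum over all states of the absolute expected advantage.

This guarantee has several limitations. In a linear-quadratic problem the expected advantage is a polynomial of the state, so $\delta_t$ is infinite unless the polynomial is constant. Later trust region bounds also contain a maximum of the advantage or of the reward (Sec.~\ref{sec:related}). In addition, the constant in \eqref{eq:old} grows with the state dimension, the hypothesis involves the state distribution of a policy that has not been run, and the bound concerns the true advantage rather than the fitted one. Finally, $L(p)$ is itself of order $\sqrt\epsilon$, so reducing $\epsilon$ need not make the right-hand side positive.

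We address these limitations through one comparison (Lemma~\ref{lem:core}). Suppose that the step-sizes sum to $b$, and let $\lambda\ge1$ solve $\log\lambda+1/\lambda-1=2b$. Then, in every R\'enyi divergence of order above one, the trajectories of $p$ are at least as close to those of $q$ as $\Normal(0,\lambda)$ is to $\Normal(0,1)$. The comparison only needs the state distributions of $q$ to be sub-Gaussian, separately at each time-step.

As a consequence, the $t$-th penalty in \eqref{eq:old} can be replaced by the \emph{standard deviation} of the expected advantage under $q$, multiplied by
\[
\sqrt{\frac1{\sqrt{\lambda(2-\lambda)}}-1},\qquad\text{with } b=(t-1)\epsilon
\]
(Theorem~\ref{th:first}). This coefficient is the best possible for every $b<\frac12\log2-\frac14\approx0.0966$, and no finite coefficient exists for any other $b$ (Theorem~\ref{th:sharp}). Applying the comparison to complex step-sizes gives a penalty that is linear in $\epsilon$, also for the quadratic fit (Theorem~\ref{th:second}). This yields a step-size under which the MOTO update strictly improves the return (Corollary~\ref{cor:moto}).

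\section{Notation}
\label{sec:notation}
We work with an undiscounted Markov Decision Process of horizon $T$, with states in $\R^{d_s}$, actions in $\R^{d_a}$, measurable rewards $r_t$ and arbitrary transition kernels. The current and next policies are
\[
q_t(.|\s)=\Normal(K_t\s+\boldsymbol k_t,\Sigma_t),\qquad p_t(.|\s)=\Normal(K'_t\s+\boldsymbol k'_t,\Sigma'_t),
\]
with positive definite covariances. Their state distributions are $q_t$ and $p_t$, with $q_1=p_1$, and their trajectory distributions are $\QQ$ and $\PP$. Unless a subscript says otherwise, expectations $\EE$ and norms $\|\cdot\|_m$ are taken under $\QQ$. The letter $X$ denotes an independent standard normal variable. The importance weights are
\[
\ell_t=\frac{p_t(\a_t|\s_t)}{q_t(\a_t|\s_t)},\qquad W_t=\ell_1\cdots\ell_t,\qquad W_0=1.
\]
Thus $W_t$ is the density of $\PP$ with respect to $\QQ$ on the history up to $\s_{t+1}$.

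The return is $J(p)=\EE_\PP[\sum_tr_t(\s_t,\a_t)]$. We write $Q_t$, $V_t$ and $A_t=Q_t-V_t$ for the Q-Function, V-Function and advantage of $q$, and omit the arguments $(\s_t,\a_t)$ inside expectations. As is implicit in \eqref{eq:old}, $r_t$ and $V_t$ are taken to be integrable under $\PP$ and $\QQ$. Let
\[
g_t(\s)=\EE_{\a\sim p_t(.|\s)}[A_t(\s,\a)],\qquad L(p)=\sum_{t=1}^T\EE[g_t(\s_t)].
\]
In place of $\delta_t=\sup_{\s}|g_t(\s)|$ we use
\[
\delta_{t,m}=\inf_{y\in\R}\|g_t(\s_t)-y\|_m\le\delta_t,\qquad \sigma^2=\sum_{t=1}^T\EE[A_t^2].
\]
In particular, $\delta_{t,2}$ is the standard deviation of $g_t$ under $q_t$. The $A_t$ are among the increments of the Doob martingale of $\sum_tr_t$, so $\sigma^2\le\mathrm{Var}_\QQ(\sum_tr_t)$.

For $\alpha>1$, the R\'enyi divergence is $D_\alpha(\mu\|\nu)=\frac1{\alpha-1}\log\EE_\nu[(d\mu/d\nu)^\alpha]$. The exponent conjugate to $\alpha$ is always $m=\alpha/(\alpha-1)$. The density of $\Normal(0,v)$ with respect to $\Normal(0,1)$ is $G_v(x)=v^{-1/2}e^{(1-1/v)x^2/2}$. A Gaussian integral gives, for $v<m$,
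\begin{align}
\label{eq:renyi}
D_\alpha\big(\Normal(u,v)\|\Normal(0,1)\big)&=\varphi_\alpha(v)+\frac{\alpha u^2}{2(\alpha-(\alpha-1)v)},\\
\varphi_\alpha(v)&=-\frac{\log v}2-\frac{\log(\alpha-(\alpha-1)v)}{2(\alpha-1)}.\notag
\end{align}
For $v\ge m$ the divergence is infinite and we set $\varphi_\alpha(v)=\infty$. Finally, let
\[
\kappa(v)=\KLM{\Normal(0,1)}{\Normal(0,v)}=\tfrac12(\log v+1/v-1).
\]
For $b\ge0$, let $\lambda(b)\ge1$ be the solution of $\kappa(\lambda)=b$, and define
\[
\Phi_\alpha(b)=\varphi_\alpha(\lambda(b)),\qquad c_m(b)=\sqrt{(m-1)\big(e^{2\Phi_\alpha(b)/m}-1\big)}.
\]
Both are finite exactly when $b<\kappa(m)$. For $m=2$ and $\lambda=\lambda(b)$ we have
\[
c_2(b)^2=\frac1{\sqrt{\lambda(2-\lambda)}}-1,\qquad\kappa(2)=\tfrac12\log2-\tfrac14.
\]

\section{The Trajectory-based Policy Update}
This section recalls the update of \citet{Akrour18}, in the limit of infinitely many samples and without regularization, and states our hypothesis.

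\subsection{Optimization Problem}
\label{sec:problem}
Let $\tilde Q_t$ be the least squares fit of $Q_t$ under $\QQ$ by a polynomial of degree at most two in $(\s_t,\a_t)$, and let $\tilde A_t(\s,\a)=\tilde Q_t(\s,\a)-\EE_{\a'\sim q_t(.|\s)}[\tilde Q_t(\s,\a')]$. Write $\tilde L(p)$ for $L(p)$ with $\tilde A_t$ in place of $A_t$. The \emph{MOTO update} maximizes $\tilde L(p)$ over linear-Gaussian policies subject to
\begin{equation}
\label{eq:constraint}
\EE_{\s\sim q_t}[\KLM{p_t(.|\s)}{q_t(.|\s)}]\le\epsilon\qquad\text{for every }t,
\end{equation}
and to the entropy at each time-step decreasing by at most some $\beta_0\ge0$. The algorithm uses the Gaussian with the mean and covariance of $q_t$ in place of $q_t$. This gives the same problem, because all the integrands are quadratic in $\s$.

Let $\Tan_t$ be the space of polynomials of degree at most two in $(\s_t,\a_t)$ whose conditional mean given $\s_t$ is zero. It is orthogonal to every function of $\s_t$, and $\tilde A_t\in\Tan_t$. Since $Q_t-\tilde Q_t$ is also orthogonal to $\Tan_t$,
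\begin{equation}
\label{eq:projection}
\tilde A_t\text{ is the orthogonal projection of }A_t\text{ on }\Tan_t.
\end{equation}
We take \eqref{eq:projection} as the definition of $\tilde A_t$ if only $A_t$ is square integrable.

\subsection{Assumption on the State Distribution}
A possibly degenerate Gaussian $\nu_t$ \emph{dominates} $q_t$ if $\EE_{\s\sim q_t}[e^{\w^\top\s}]\le\EE_{\s\sim\nu_t}[e^{\w^\top\s}]$ for all $\w\in\R^{d_s}$.

\begin{assumption}
\label{as:main}
For every $t$ there is a Gaussian $\nu_t$ dominating $q_t$ such that
\[
\EE_{\s\sim\nu_t}[\KLM{p_t(.|\s)}{q_t(.|\s)}]\le\epsilon_t\quad\text{or}\quad\EE_{\s\sim\nu_t}[\KLM{q_t(.|\s)}{p_t(.|\s)}]\le\epsilon_t.
\]
The total step-size up to time $t$ is denoted by $b_t=\epsilon_1+\dots+\epsilon_t$.
\end{assumption}

The hypotheses of \eqref{eq:old} imply Assumption~\ref{as:main} with $\nu_t=q_t$ and $\epsilon_t=\epsilon$. More generally, suppose that $q_t$ has mean $\boldsymbol\mu_t$ and covariance $C_t$. We call it $\zeta$-sub-Gaussian, for $\zeta\ge1$, if $\Normal(\boldsymbol\mu_t,\zeta C_t)$ dominates it. Every distribution with sub-Gaussian tails has this property for some $\zeta$, and \eqref{eq:constraint} then implies Assumption~\ref{as:main} with $\epsilon_t=\zeta\epsilon$. Nothing is assumed about $p_t$ or about the joint distribution of the states.

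\subsection{Normalized Coordinates}
\label{sec:coordinates}
Fix $t$. Whitening the action and diagonalizing the new covariance gives coordinates $\bxi=O\Sigma_t^{-1/2}(\a-K_t\s-\boldsymbol k_t)$, with $O$ orthogonal, in which
\[
\bxi\sim\Normal(0,I)\text{ under }q_t(.|\s),\qquad \xi_i\sim\Normal(u_i(\s),v_i)\text{ independently under }p_t(.|\s).
\]
The $u_i$ are affine functions and the $v_i$ are positive constants. Let $h_i^2=\EE_{\s\sim\nu_t}[u_i(\s)^2]$. The two expected divergences in Assumption~\ref{as:main} are respectively
\begin{equation}
\label{eq:twoKL}
\sum_i\Big(\kappa(1/v_i)+\frac{h_i^2}2\Big)\qquad\text{and}\qquad\sum_i\Big(\kappa(v_i)+\frac{h_i^2}{2v_i}\Big).
\end{equation}

\section{Monotonic Improvement with Unbounded Advantages}
\label{sec:theory}
A bounded function can be transferred from $q_t$ to $p_t$ with a bound on the total variation distance. For a function that only has a finite moment, one needs a moment of the importance weight. We first bound these moments and then derive the improvement guarantees.

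\subsection{Moments of the Importance Weights}
We start from the performance difference lemma of \citet{Kakade02}.

\begin{lemma}
\label{lem:pdl}
$J(p)-J(q)=\sum_{t=1}^T\EE_\PP[A_t]=\sum_{t=1}^T\EE[W_{t-1}\,g_t(\s_t)]$.
\end{lemma}

Indeed, $\EE_\PP[A_t]=\EE_\PP[r_t+V_{t+1}(\s_{t+1})-V_t(\s_t)]$ with $V_{T+1}=0$, and the sum telescopes. The next two lemmas are Gaussian computations, proved in Appendix~\ref{app:gauss}.

\begin{lemma}
\label{lem:gauss}
Let $\alpha>1$.
\begin{enumerate}
\item[(i)] $\kappa(1/v)-\kappa(v)$ has the sign of $v-1$, and $\varphi_\alpha(v)\le\alpha\kappa(1/v)$ for $v\le1$.
\item[(ii)] $\Phi_\alpha$ is convex, with $\Phi_\alpha(0)=0$ and $\Phi_\alpha'(0)=\alpha$. Hence it is nondecreasing and superadditive, $\Phi_\alpha(b)\ge\alpha b$, and $c_m(b)\sim\sqrt{2b}$ as $b\to0$.
\item[(iii)] Every nondegenerate centered Gaussian $\Gamma$, in any dimension, satisfies
\[
D_\alpha(\Gamma\|\Normal(0,I))\le\Phi_\alpha\big(\KLM{\Normal(0,I)}{\Gamma}\big).
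\]
\end{enumerate}
\end{lemma}

\begin{lemma}
\label{lem:mgf}
If $\nu_t$ dominates $q_t$, then for all weights $w_i\ge0$,
\[
\EE\Big[\exp\Big(\sum_iw_iu_i(\s_t)^2\Big)\Big]\le\EE\Big[\exp\Big(X^2\sum_iw_ih_i^2\Big)\Big].
\]
\end{lemma}

We now state the comparison on which the rest of the article depends. Its second part will be used for complex weights.

\begin{lemma}
\label{lem:core}
Under Assumption~\ref{as:main}, for every $t$ and every $\alpha>1$,
\begin{equation}
\label{eq:core}
\frac1{\alpha-1}\log\EE[W_t^\alpha]\le\Phi_\alpha(b_t).
\end{equation}
More generally, let $\alpha_0>1$, and let $Z_j=Z_j(\s_j,\a_j)\ge0$ satisfy $\EE[Z_j^\alpha|\s_j]\le\EE[\ell_j^\alpha|\s_j]$ for all $j$ and all $\alpha\ge\alpha_0$. Then \eqref{eq:core} holds for all $\alpha\ge\alpha_0$ with $Z_1\cdots Z_t$ in place of $W_t$.
\end{lemma}

\begin{proof}
We prove the general statement by induction on $t$, for all $\alpha\ge\alpha_0$ at once. The case $t=0$ is trivial. Let $Z=Z_1\cdots Z_{t-1}$ and $\lambda=\lambda(b_{t-1})$. The induction hypothesis reads
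\begin{equation}
\label{eq:induction}
\EE[Z^\beta]\le\EE[G_\lambda(X)^\beta]=\lambda^{-\beta/2}\,\EE\big[e^{\beta(1-1/\lambda)X^2/2}\big]\qquad\text{for all }\beta\ge\alpha_0.
\end{equation}
Fix $\alpha\ge\alpha_0$. We may assume that $b_t<\kappa(m)$, since otherwise $\Phi_\alpha(b_t)=\infty$.

\emph{Step 1: integrating the action.} In the coordinates of Sec.~\ref{sec:coordinates}, let $v_i^+=\max(v_i,1)$ and
\[
\epsilon^+=\sum_i\Big(\kappa(v_i^+)+\frac{h_i^2}{2v_i^+}\Big),\qquad\epsilon^-=\sum_{i:\,v_i<1}\kappa(1/v_i).
\]
By Lemma~\ref{lem:gauss}(i), the contribution of coordinate $i$ to $\epsilon^++\epsilon^-$ is the smaller of its contributions to the two sums in \eqref{eq:twoKL}. Therefore
\begin{equation}
\label{eq:split}
\epsilon^++\epsilon^-\le\epsilon_t,
\end{equation}
and in particular $v_i^+<m$. Eq.~\eqref{eq:renyi} and Lemma~\ref{lem:gauss}(i) give
\begin{equation}
\label{eq:conditional}
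\EE[Z_t^\alpha|\s_t]\le e^{(\alpha-1)\alpha\epsilon^-}\,C\,e^Y,
\end{equation}
where
\[
C=\exp\Big((\alpha-1)\sum_i\varphi_\alpha(v_i^+)\Big),\qquad Y=\sum_iw_iu_i(\s_t)^2,\qquad w_i=\frac{\alpha(\alpha-1)}{2(\alpha-(\alpha-1)v_i^+)}.
\]
By the Markov property, \eqref{eq:conditional} also holds conditionally on the history up to $\s_t$.

\emph{Step 2: removing the dynamics.} Let $\theta_1=\alpha(1-1/\lambda)/2$, $\theta_2=\sum_iw_ih_i^2$ and $\theta=\theta_1+\theta_2$. Suppose first that $\theta_1,\theta_2>0$. We apply H\"older's inequality, then \eqref{eq:induction} with $\beta=\alpha\theta/\theta_1\ge\alpha_0$ and Lemma~\ref{lem:mgf}:
\begin{align}
\EE[Z^\alpha e^Y]&\le\EE\big[Z^{\alpha\theta/\theta_1}\big]^{\theta_1/\theta}\,\EE\big[e^{Y\theta/\theta_2}\big]^{\theta_2/\theta}\notag\\
&\le\lambda^{-\alpha/2}\,\EE\big[e^{\theta X^2}\big]^{\theta_1/\theta}\,\EE\big[e^{\theta X^2}\big]^{\theta_2/\theta}
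=\EE\big[G_\lambda(X)^\alpha e^{\theta_2X^2}\big].\label{eq:holder}
\end{align}
If $\theta_1=0$, then \eqref{eq:induction} forces $Z\le1$ almost surely, and \eqref{eq:holder} follows from Lemma~\ref{lem:mgf}. If $\theta_2=0$, then Lemma~\ref{lem:mgf} forces $Y=0$ almost surely, and \eqref{eq:holder} follows from \eqref{eq:induction}.

\emph{Step 3: returning to one dimension.} Let $\Gamma$ be the distribution of $(x,\bxi)\in\R^{1+d_a}$ when $x\sim\Normal(0,\lambda)$ and, given $x$, the $\xi_i\sim\Normal(h_ix,v_i^+)$ are independent. It is a centered Gaussian. By \eqref{eq:renyi} and by the chain rule for the KL,
\[
e^{(\alpha-1)D_\alpha(\Gamma\|\Normal(0,I))}=C\,\EE\big[G_\lambda(X)^\alpha e^{\theta_2X^2}\big],\qquad\KLM{\Normal(0,I)}{\Gamma}=b_{t-1}+\epsilon^+.
\]
Combining these identities with \eqref{eq:conditional}, \eqref{eq:holder} and Lemma~\ref{lem:gauss}(iii) gives
\[
\frac1{\alpha-1}\log\EE[(ZZ_t)^\alpha]\le\alpha\epsilon^-+\Phi_\alpha(b_{t-1}+\epsilon^+).
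\]
By Lemma~\ref{lem:gauss}(ii) and \eqref{eq:split}, the right-hand side is at most $\Phi_\alpha(b_t)$.
\end{proof}

Since $\mathrm{KL}\le D_\alpha$, letting $\alpha\to1$ and using the data processing inequality gives
\[
\KLM{p_{t+1}}{q_{t+1}}\le\kappa(1/\lambda(b_t))=b_t+\mathcal O(b_t^{3/2}).
\]
For constant step-sizes the leading term is $t\epsilon$, whereas the recursion in Lemma~3 of \citet{Akrour18} gives $2(d_s+1)t\epsilon$. Lemma~\ref{lem:core} also shows that the integrability required in Sec.~\ref{sec:notation} is automatic when $b_T<\kappa(m)$ and the rewards are in $L^m(\QQ)$.

\subsection{The Improvement Bound}
Lemmas~\ref{lem:pdl} and \ref{lem:core} lead to our main theorem.

\begin{theorem}
\label{th:first}
Let Assumption~\ref{as:main} hold, let $2\le m<\infty$, and suppose that $b_{T-1}<\kappa(m)$. Then
\[
\big|J(p)-J(q)-L(p)\big|\le\sum_{t=2}^Tc_m(b_{t-1})\,\delta_{t,m}.
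\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:pdl}, $J(p)-J(q)-L(p)=\sum_{t\ge2}\EE[(W_{t-1}-1)g_t(\s_t)]$. Since $\EE[W_{t-1}]=1$, any constant can be subtracted from $g_t$. By H\"older's inequality, the $t$-th term is then at most $\|W_{t-1}-1\|_\alpha\,\delta_{t,m}$ in absolute value. The martingale convexity inequality of \citet{Ricard16} states, as a special case, that for $1<\alpha\le2$ and $W\in L^\alpha$,
\[
(\EE[W])^2+(\alpha-1)\|W-\EE[W]\|_\alpha^2\le\|W\|_\alpha^2.
\]
For $\alpha=2$ this is the usual variance identity. Lemma~\ref{lem:core} gives $\|W_{t-1}\|_\alpha\le e^{\Phi_\alpha(b_{t-1})/m}$, and $1/(\alpha-1)=m-1$. Hence $\|W_{t-1}-1\|_\alpha\le c_m(b_{t-1})$.
\end{proof}

Theorem~\ref{th:first} contains \eqref{eq:old}, because $\delta_{t,m}\le\delta_t$ and $c_m(b)\sim\sqrt{2b}$. Since $\kappa(m)\to\infty$, every step-size is covered by some $m$. In particular, the theorem gives a finite bound for all step-sizes whenever the $g_t$ grow polynomially.

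\subsection{A Penalty Linear in the Step-size}
To obtain a second order bound, we join $q$ to $p$ by a straight line in the natural parameters and extend this line to the complex plane. For complex $n$ and $\tau$ with $|\tau|<1$, let
\[
\ell(\xi;n,\tau)=\sqrt{1-\tau}\,\exp\Big(\frac\tau2\xi^2+n\xi-\frac{n^2}{2(1-\tau)}\Big).
\]
When $n=u/v$ and $\tau=1-1/v$, this is the density of $\Normal(u,v)$ with respect to $\Normal(0,1)$. In the coordinates of time-step $t$, let $n_i=u_i/v_i$ and $\tau_i=1-1/v_i$, and define
\[
\ell_t(z)=\prod_i\ell\big(\xi_i;\,zn_i(\s_t),\,z\tau_i\big),\qquad W(z)=\prod_{t=1}^T\ell_t(z).
\]
Then $\ell_t(0)=1$, $\ell_t(1)=\ell_t$, and
\begin{equation}
\label{eq:score}
\ell_t'(0)=\sum_i\Big(n_i(\s_t)\xi_i+\frac{\tau_i}2(\xi_i^2-1)\Big)\in\Tan_t.
\end{equation}

\begin{lemma}
\label{lem:complex}
Let Assumption~\ref{as:main} hold with $b_T>0$, and let $R=1/(6\lambda(b_T)\sqrt{b_T})$. For every complex $z$ with $|z|\le R$, all the $|z\tau_i|$ are at most $1/3$, and
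\[
\|W(z)-1\|_2^2\le\frac14,\qquad\sum_{t=1}^T\|\ell_t(z)-1\|_2^2\le\frac14.
\]
\end{lemma}

The proof, in Appendix~\ref{app:complex}, bounds the conditional moments of $|\ell_t(z)|$ by those of a real linear-Gaussian policy and applies Lemma~\ref{lem:core}.

\begin{theorem}
\label{th:second}
Let Assumption~\ref{as:main} hold with $b_T<\kappa(2)$, let $\sigma<\infty$, and let $\hat L$ be either $L$ or $\tilde L$. Then
\[
\big|J(p)-J(q)-\hat L(p)\big|\le21\,\sigma\,c_2(b_T)^2.
\]
If $b_T\le1/200$, the left-hand side is also at most $49\,\sigma\,b_T$.
\end{theorem}

\begin{proof}
If $b_T=0$ then $\PP=\QQ$ and there is nothing to prove, so let $b_T>0$. Write $\lambda=\lambda(b_T)$ and $c=c_2(b_T)$. The formula for $c_2$ and Lemma~\ref{lem:gauss}(i) give
\begin{equation}
\label{eq:elementary}
c^2\ge\frac{(\lambda-1)^2}2,\qquad b_T\le\frac{\kappa(\lambda)+\kappa(1/\lambda)}2=\frac{(\lambda-1)^2}{4\lambda}.
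\end{equation}
Let $\hat A_t$ be $A_t$ or $\tilde A_t$ according to the choice of $\hat L$, and let $F=\sum_tA_t$. The $A_t$ are martingale differences under $\QQ$, so $\EE[F]=0$ and $\|F\|_2=\sigma$. Also $\EE[\hat A_t]=0$, and $\sum_t\|\hat A_t\|_2^2\le\sigma^2$ by \eqref{eq:projection}. By Lemma~\ref{lem:pdl}, $J(p)-J(q)-\hat L(p)=\Delta(1)$, where
\[
\Delta(z)=\EE[(W(z)-1)F]-\sum_t\EE[(\ell_t(z)-1)\hat A_t].
\]
The Cauchy-Schwarz inequality gives
\begin{equation}
\label{eq:cs}
|\Delta(z)|\le\sigma\|W(z)-1\|_2+\sigma\Big(\sum_t\|\ell_t(z)-1\|_2^2\Big)^{1/2}.
\end{equation}

\emph{Case $\lambda>7/6$.} Lemma~\ref{lem:core} gives $\|W_T-1\|_2\le c$. Applied to the policy that follows $p$ at time $t$ and $q$ at all other times, it gives $\|\ell_t-1\|_2\le c_2(\epsilon_t)$. The function $c_2^2=e^{\Phi_2}-1$ is superadditive, so $|\Delta(1)|\le2\sigma c$. By \eqref{eq:elementary}, $c^2>1/72$, and therefore $2c\le21c^2$.

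\emph{Case $\lambda\le7/6$.} This case includes $b_T\le1/200$, since $\kappa(7/6)>0.0056$. By \eqref{eq:elementary}, the radius of Lemma~\ref{lem:complex} satisfies
\[
R^{-2}=36\lambda^2b_T\le9\lambda(\lambda-1)^2<1.
\]
On the disc $|z|<R$ the integrands in $\Delta$ are holomorphic for each trajectory. They are uniformly integrable, being products of a family bounded in $L^2$ with a fixed element of $L^2$. By the theorems of Fubini and Morera, $\Delta$ is holomorphic on the disc, and by Cauchy's formula it can be differentiated under the expectation.

We have $\Delta(0)=0$ and $W'(0)=\sum_t\ell_t'(0)$. Both $\ell_t'(0)$ and $A_t$ have zero mean given the history up to $\s_t$, so products taken at different time-steps have zero expectation. By \eqref{eq:projection} and \eqref{eq:score},
\[
\Delta'(0)=\sum_t\EE\big[\ell_t'(0)(A_t-\hat A_t)\big]=0.
\]
By \eqref{eq:cs} and Lemma~\ref{lem:complex}, $|\Delta|\le\sigma$ on the disc. The maximum principle applied to $\Delta(z)/z^2$ yields
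\[
|\Delta(1)|\le\sigma R^{-2}=36\lambda^2\sigma b_T\le49\,\sigma b_T.
\]
Finally, \eqref{eq:elementary} gives $36\lambda^2b_T\le18\lambda c^2\le21c^2$.
\end{proof}

Theorem~\ref{th:second} does not require the quadratic model to be accurate, so it applies directly to the MOTO update. We measure the size of the policy gradient by
\[
\boldsymbol f_t(\s)=\Sigma_t^{1/2}\,\nabla_{\a}\tilde Q_t(\s,K_t\s+\boldsymbol k_t),\qquad\gamma_t=\EE\big[|\boldsymbol f_t(\s_t)|^2\big]^{1/2},\qquad\gamma=\frac1T\sum_{t=1}^T\gamma_t.
\]

\begin{corollary}
\label{cor:moto}
Suppose that every $q_t$ is $\zeta$-sub-Gaussian and that $\sigma<\infty$. Let $p$ be the MOTO update with step-size $\epsilon>0$. If $\zeta T\epsilon\le1/200$, then
\[
J(p)-J(q)\ge T\big(\gamma\sqrt{2\epsilon}-51\,\zeta\sigma\epsilon\big).
\]
If $\gamma>0$, then $J(p)>J(q)$ for every $\epsilon\le\big(\gamma/(37\zeta\sigma)\big)^2$.
\end{corollary}

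\begin{proof}
With $\bxi=\Sigma_t^{-1/2}(\a-K_t\s-\boldsymbol k_t)$, we can write
\[
\tilde A_t=\bxi^\top\boldsymbol f_t(\s)+\tfrac12\big(\bxi^\top H_t\bxi-\mathrm{tr}\,H_t\big)
\]
for a symmetric matrix $H_t$. Then $\|\tilde A_t\|_2^2=\gamma_t^2+\frac12\|H_t\|_F^2$, which implies $\|H_t\|_F\le\sqrt2\sigma$ and $T\gamma^2\le\sigma^2$. Consider the policy that keeps the covariance of $q$ and shifts the mean of $\bxi$ by $\sqrt{2\epsilon}\,\boldsymbol f_t(\s)/\gamma_t$, with no shift if $\gamma_t=0$. It is feasible, and its objective at time $t$ is at least $\gamma_t\sqrt{2\epsilon}-\epsilon\|H_t\|_F$. Hence
\[
\tilde L(p)\ge T\big(\gamma\sqrt{2\epsilon}-\sqrt2\sigma\epsilon\big).
\]
Theorem~\ref{th:second} with $b_T=\zeta T\epsilon$ gives the first claim. If $\epsilon\le(\gamma/(37\zeta\sigma))^2$, then $\zeta T\epsilon\le37^{-2}$ and $51\zeta\sigma\sqrt\epsilon\le\frac{51}{37}\gamma<\sqrt2\gamma$, which gives the second.
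\end{proof}

\section{Related Work}
\label{sec:related}
Lower bounds on the improvement of a conservative update go back to \citet{Kakade02}. \citet{Schulman15} obtained a penalty linear in the maximum KL over the state space. \citet{Achiam17} used the expected divergence under the current policy, for arbitrary policies and state distributions. In our finite-horizon notation their argument gives the penalty $\sum_t\delta_t(t-1)\sqrt{2\epsilon}$, so removing the Gaussian hypothesis and the dimension from \eqref{eq:old} is not new in itself. When the constraint is on $\KLM{q}{p}$, the chain rule and Pinsker's inequality give $\sum_t\delta_t\sqrt{2(t-1)\epsilon}$, which is the route taken by \citet{Li25}. Theorem~\ref{th:first} has the same coefficient to leading order, with a standard deviation in place of the maximum.

Recent work has reduced the dependence on the horizon for bounded rewards \citep{Li25,Qi26}. For returns in $[0,1]$ and a maximum KL of $\epsilon_{\max}$, \citet{Li25} obtain, among others, penalties of order $T^{3/2}\epsilon_{\max}$ and $T\sqrt{\epsilon_{\max}b_T}$. For such returns, Theorem~\ref{th:second} gives $25\,b_T$ when $b_T\le1/200$. Note also that $\epsilon_{\max}$ is infinite as soon as a gain matrix changes. \citet{Gurucharan26} give a bound for finite discounted problems with a logarithmic surrogate and a penalty linear in the expected KL, whose coefficient is the maximum advantage. These results apply to general policies, and for bounded rewards and large steps they can be better than ours. Sec.~\ref{sec:necessary} shows that our bounds cannot hold in that generality. Unbounded quadratic costs are treated by \citet{Fazel18}, under linear dynamics.

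R\'enyi divergences are a standard tool for changing the measure in an expectation \citep{Atar15}. In policy search, \citet{Metelli18} use them to control importance weights, and bound the divergence between trajectory distributions by a supremum over states. The difficulty in our setting is that only an expected KL is constrained. The closest result to Lemma~\ref{lem:core} that we know is due to \citet{Zhang21}. They show that for two Gaussians with a bounded KL in one direction, the KL in the other direction is largest when a single variance is changed. Lemma~\ref{lem:gauss}(iii) adapts their convexity argument to R\'enyi divergences. Lemma~\ref{lem:core} shows that the same scalar pair remains extremal among trajectory distributions, which need not be Gaussian.

Two other ideas in our proofs are classical. Letting the exponent of a norm vary along an evolution comes from \citet{Gross75}, and H\"older's inequality is used to pass between R\'enyi orders by \citet{Mironov17}. The identity $\Delta'(0)=0$ for the fitted advantage is the compatible function approximation theorem of \citet{Sutton00}. Theorem~\ref{th:second} supplies a bound on the remainder.

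\section{Optimality of the Bounds}
\label{sec:optimal}
We examine three questions: i) whether the coefficient and the threshold of Theorem~\ref{th:first} can be improved, ii) whether Theorem~\ref{th:second} and Corollary~\ref{cor:moto} have the right order, and iii) whether the hypotheses are needed. The first two are settled on a system that satisfies all the hypotheses of \eqref{eq:old}, with $p$ equal to the MOTO update of $q$.

\subsection{An Extremal Linear System}
\label{sec:system}
Let $d_s=T\ge2$ and $d_a=1$. The initial state is $\s_1\sim\Normal(0,I)$, and the dynamics are the shift
\[
\s_{t+1}=(a_t,s_{t,1},\dots,s_{t,T-1}).
\]
The current policy is $q_t(.|\s)=\Normal(0,1)$, so that $q_t=\Normal(0,I)$ for every $t$. With $h=\sqrt{2\epsilon}$, define
\[
x_1=s_{1,1},\qquad p_t(.|\s_t)=\Normal(hx_t,1),\qquad x_{t+1}=x_t\cos\omega_t+a_t\sin\omega_t.
\]
Each $x_t$ is a linear function of $\s_t$ and is standard normal under $\QQ$. The expected KL therefore equals $\epsilon$ in both directions, and every $p_t$ is Gaussian.

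Let $y_t$ be the variance of $x_t$ under $\PP$. The pair $(x_t,a_t)$ is centered under $\PP$, with covariance
\[
M_t=\begin{pmatrix}y_t&hy_t\\hy_t&h^2y_t+1\end{pmatrix}.
\]
We choose $(\cos\omega_t,\sin\omega_t)$ to be a leading eigenvector of $M_t$. Then $y_{t+1}\ge y_t\ge y_1=1$. Since $\det M_t=y_t$, the eigenvalues of $M_t$ are $y_{t+1}$ and $y_t/y_{t+1}$.

\begin{lemma}
\label{lem:variance}
We have $y_t\ge1+h\sqrt{t-1}$. If $\epsilon=b/(T-1)$ for a fixed $b>0$, then $y_T\to\lambda(b)$ as $T\to\infty$.
\end{lemma}

\begin{proof}
The characteristic equation of $M_t$ can be written as
\begin{equation}
\label{eq:recursion}
(y_{t+1}-y_t)(y_{t+1}-1)=h^2y_ty_{t+1}.
\end{equation}
It implies $(y_{t+1}-1)^2-(y_t-1)^2\ge h^2$, which proves the first claim. Computing $\KLM{\Normal(0,I)}{\Normal(0,M_t)}$ once from the eigenvalues and once by the chain rule gives
\[
\kappa(y_{t+1})+\kappa(y_t/y_{t+1})=\kappa(y_t)+\epsilon.
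\]
Thus $\kappa(y_T)=b-\sum_{t<T}\kappa(y_t/y_{t+1})$, and all the $y_t$ are at most $\lambda=\lambda(b)$. By \eqref{eq:recursion}, $y_{t+1}-y_t\le h\lambda$. Since $\kappa(1/y)\le(y-1)^2/4$ for $y\ge1$,
\[
\sum_{t<T}\kappa(y_t/y_{t+1})\le\frac14\sum_{t<T}(y_{t+1}-y_t)^2\le\frac{h\lambda^2}4,
\]
which tends to zero.
\end{proof}

By data processing, Lemma~\ref{lem:variance} already shows that the function $\Phi_\alpha$ in Lemma~\ref{lem:core} cannot be lowered at any point, for any $\alpha$.

\subsection{The Exact Coefficient and Threshold}
Since $c_m$ is nondecreasing, Theorem~\ref{th:first} bounds the loss by $c_m(b_{T-1})\sum_t\delta_{t,m}$. The next theorem is the converse.

\begin{theorem}
\label{th:sharp}
Let $b>0$, $2\le m<\infty$ and $0<c<\infty$. Suppose that $m=2$ and $c<c_2(b)$, or that $b\ge\kappa(m)$. Then there is a problem with linear dynamics and Gaussian state distributions on which the MOTO update, with $(T-1)\epsilon=b$, satisfies
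\[
J(p)-J(q)<L(p)-c\sum_{t=1}^T\delta_{t,m}.
\]
Moreover, if $b>\kappa(2)$, there are fixed $T$ and $\epsilon$ with $T\epsilon\le b$ for which $J(p)-J(q)$ is unbounded below over such problems with $\sigma^2\le2$ and $L(p)=\tilde L(p)>0$.
\end{theorem}

\begin{proof}
In both cases $\|G_{\lambda(b)}(X)-1\|_\alpha>c$: this norm equals $c_2(b)$ in the first case and is infinite in the second. By Lemma~\ref{lem:variance} and Fatou's lemma, we can fix $T$ such that $\|G_{y_T}(X)-1\|_\alpha>c$. By duality there is a bounded function $\psi$ with $\|\psi(X)\|_m\le1$ and
\begin{equation}
\label{eq:dual}
\EE[(G_{y_T}(X)-1)\psi(X)]<-c.
\end{equation}
We replace $\psi$ by its even part and then subtract $\EE[\psi(X)]$. This preserves \eqref{eq:dual} and the inequality $\inf_y\|\psi(X)-y\|_m\le1$.

Take the system of Sec.~\ref{sec:system} with the last controller changed to $p_T(.|\s)=\Normal(h,1)$. For $\eta>0$, let
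\[
r_t=\eta\,x_ta_t\quad(t<T),\qquad r_T=(\eta+\psi(x_T))\,a_T.
\]
The actions of $q$ have mean zero, so $V_t=0$ and $A_t=r_t$. Since $\psi(x_T)$ is orthogonal to the affine functions of $\s_T$, we have $\tilde A_t=\eta x_ta_t$ for $t<T$ and $\tilde A_T=\eta a_T$. Any feasible controller has a mean $u$ with $\EE[u(\s_t)^2]\le h^2$, and equality forces unit variance. By the Cauchy-Schwarz inequality, $p$ is therefore the MOTO update.

Now $g_t=\eta hx_t^2$ for $t<T$ and $g_T=h(\eta+\psi(x_T))$. Hence $L(p)=\tilde L(p)=\eta hT$, and
\begin{align*}
J(p)-J(q)-L(p)&=h\,\EE[(G_{y_T}(X)-1)\psi(X)]+\eta h\sum_{t<T}(y_t-1),\\
\sum_t\delta_{t,m}&\le h+\eta hT\|X^2\|_m.
\end{align*}
By \eqref{eq:dual}, the first claim holds for small enough $\eta$.

For the second claim, let $m=2$, pick $b'\in(\kappa(2),b)$ and set $\epsilon=b'/(T-1)$. Fix $T$ so large that $y_T>2$ and $T\epsilon\le b$. Then $\|G_{y_T}(X)-1\|_2=\infty$, so \eqref{eq:dual} can be met for every $c$ with this $T$. Taking $\eta=T^{-1/2}$ gives $\sigma^2=\eta^2T+\EE[\psi(X)^2]\le2$.
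\end{proof}

Thus $c_2(b)$ is the exact worst-case coefficient for a total step-size $b$, and $\kappa(m)$ is the exact threshold for the $m$-th moment. Above $\kappa(2)$, no function of $\sigma$ and the step-size can bound the loss.

\subsection{The Order of the Safe Step-size}
\begin{proposition}
\label{prop:order}
For all $T\ge2$, $\epsilon>0$ and $\gamma\in(0,1]$, there is a problem with linear dynamics, Gaussian state distributions and gradient size $\gamma$ on which the MOTO update satisfies $L(p)=\tilde L(p)=T\gamma\sqrt{2\epsilon}$ and
\[
J(p)-J(q)\le T\big(\gamma\sqrt{2\epsilon}-\tfrac12\sigma\epsilon\big),\qquad\sigma^2=T(\gamma^2+6).
\]
\end{proposition}

\begin{proof}
Take the system of Sec.~\ref{sec:system} with $r_t=(\gamma x_t-x_t^3+3x_t)a_t$. As before, $A_t=r_t$. Under $\QQ$, the variable $x_t^3-3x_t$ has second moment $6$ and is orthogonal to the affine functions of $\s_t$. This gives the value of $\sigma$ and shows that $\tilde A_t=\gamma x_ta_t$. So $p$ is the MOTO update and $L(p)=\tilde L(p)=\gamma hT$. Since $x_t\sim\Normal(0,y_t)$ under $\PP$, Lemma~\ref{lem:variance} gives
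\[
J(p)-J(q)-L(p)=h\sum_t(y_t-1)(\gamma-3y_t)\le-2h^2\sum_t\sqrt{t-1}.
\]
We have $\sum_t\sqrt{t-1}\ge\frac T2\sqrt{T-1}\ge T^{3/2}/\sqrt8$ and $\sigma\le\sqrt{7T}$. The right-hand side is therefore at most $-\sqrt{2/7}\,\sigma T\epsilon\le-\frac12\sigma T\epsilon$.
\end{proof}

The return in this example decreases once $\epsilon>8\gamma^2/\sigma^2$. Hence the penalty $\sigma b_T$ of Theorem~\ref{th:second}, and the step-size of Corollary~\ref{cor:moto} for $\zeta=1$, are optimal up to absolute constants at every horizon $T\ge2$.

\subsection{Necessity of the Hypotheses}
\label{sec:necessary}
Take the shift dynamics with $T=2$ and the same $q$. Let $p_1(.|\s)=\Normal(u(\s),1)$, $p_2(.|\s)=\Normal(h,1)$, $r_1=0$ and $r_2=\psi(\s_2)a_2$ with $\psi$ bounded. If $u$ depends only on $x_1$, then $W_1$ is a function of $\s_2$, and
\[
J(p)-J(q)-L(p)=h\,\EE[(W_1-1)\psi(\s_2)],\qquad\EE[W_1^\alpha]=\EE\big[e^{\alpha(\alpha-1)u(\s_1)^2/2}\big].
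\]
The last expectation is infinite for all $\alpha>1$ and $\epsilon>0$ in each of two cases:
\begin{enumerate}
\item[i)] $x_1$ is standard normal and the controller is non-linear, $u=hx_1^2/\sqrt3$;
\item[ii)] the controller is linear, $u=hx_1$, and $x_1$ has a centered Laplace distribution of unit variance.
\end{enumerate}
In both cases \eqref{eq:constraint} holds, yet by duality the loss is unbounded over $\|\psi(\s_2)\|_m\le1$, for every finite $m$. Neither the linearity of the controller nor the condition on the tails can simply be dropped.

\section{Conclusion}
For linear-Gaussian policies and sub-Gaussian current state distributions, an expected KL constraint controls the moments of the trajectory importance weight, and the worst case is a change of variance in one dimension. This allows the maximum advantage in the improvement bound to be replaced by a moment under the current policy. It also gives a penalty linear in the step-size and a guarantee of strict improvement for the update based on a quadratic Q-Function.

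Some questions remain open. Our exact statements concern the worst case over all horizons with a given total step-size, and larger steps may be safe for a short horizon or for stable dynamics. For $m>2$ we determined the threshold but not the best coefficient, and the constants of Theorem~\ref{th:second} are not optimized. Finally, the analysis uses the exact least squares fit, so the error caused by a finite number of rollouts is not covered.

\appendix
\section{Gaussian Computations}
\label{app:gauss}
\paragraph{Proof of Lemma~\ref{lem:gauss}.}
The first part of (i) follows from $\kappa(1/v)-\kappa(v)=\sinh(\log v)-\log v$. For $0<v<m$, differentiation gives
\[
\varphi_\alpha'(v)=\frac{\alpha}{\alpha-(\alpha-1)v}\cdot\frac{v-1}{2v},\qquad\frac{d}{dv}\kappa(1/v)=\frac{v-1}{2v},\qquad\kappa'(v)=\frac{v-1}{2v^2}.
\]
For $v\le1$ the first factor of $\varphi_\alpha'$ lies in $(0,\alpha]$. Since $\varphi_\alpha(1)=\kappa(1)=0$, integrating from $v$ to $1$ proves the second part of (i).

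For (ii), let $0<b<\kappa(m)$ and $\lambda=\lambda(b)$. Then
\[
\Phi_\alpha'(b)=\frac{\varphi_\alpha'(\lambda)}{\kappa'(\lambda)}=\frac{\alpha\lambda}{\alpha-(\alpha-1)\lambda}.
\]
This increases with $b$ and tends to $\alpha$ as $b\to0$. A convex function vanishing at zero is superadditive. The equivalent of $c_m$ follows from $(m-1)\alpha=m$.

For (iii), let $v_j$ be the eigenvalues of the covariance of $\Gamma$. The two divergences are $\sum_j\varphi_\alpha(v_j)$ and $\sum_j\kappa(v_j)$. If $v_j\ge1$, then $\varphi_\alpha(v_j)=\Phi_\alpha(\kappa(v_j))$. If $v_j<1$, then (i) and (ii) give
\[
\varphi_\alpha(v_j)\le\alpha\kappa(1/v_j)\le\alpha\kappa(v_j)\le\Phi_\alpha(\kappa(v_j)).
\]
Summing over $j$ and using superadditivity completes the proof.

\paragraph{Proof of Lemma~\ref{lem:mgf}.}
Under $\nu_t$, the variable $u_i(\s)$ is Gaussian with some mean $\mu$ and variance $h_i^2-\mu^2$. By domination, for every real $y$,
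\[
\EE[\cosh(y\,u_i(\s_t))]\le\cosh(y\mu)\,e^{y^2(h_i^2-\mu^2)/2}\le e^{y^2h_i^2/2}.
\]
Setting $y=\sqrt{2\theta}X$ and averaging over $X$ gives
\[
\EE\big[e^{\theta u_i(\s_t)^2}\big]\le\EE\big[e^{\theta h_i^2X^2}\big]\qquad\text{for all }\theta\ge0.
\]
In particular $u_i(\s_t)=0$ almost surely if $h_i=0$, so we can discard the indices with $w_ih_i^2=0$. If any remain, let $S=\sum_iw_ih_i^2$. By convexity of the exponential,
\[
\EE\Big[\exp\Big(\sum_iw_iu_i(\s_t)^2\Big)\Big]\le\sum_i\frac{w_ih_i^2}S\,\EE\big[e^{S\,u_i(\s_t)^2/h_i^2}\big]\le\EE\big[e^{SX^2}\big].
\]

\section{Bounding the Complex Importance Weights}
\label{app:complex}
We prove Lemma~\ref{lem:complex}, writing $\lambda=\lambda(b_T)$.

\paragraph{Size of the natural parameters.}
For $v\ge1$ and $\tau=1-1/v$ we have
\begin{equation}
\label{eq:series}
\kappa(v)=\frac12\sum_{j\ge2}\frac{\tau^j}j,\qquad\text{so that}\qquad\frac{\tau^2}4\le\kappa(v)\le\frac{\tau^2}{4(1-\tau)}.
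\end{equation}
If $v_i<1$, then \eqref{eq:split} gives $1/v_i\le\lambda$, and \eqref{eq:series} gives $\kappa(1/v_i)\ge(1-v_i)^2/4=v_i^2\tau_i^2/4$. Comparing term by term with $\epsilon^++\epsilon^-$, we obtain at each time-step
\begin{equation}
\label{eq:natural}
\sum_i\Big(\frac{\tau_i^2}4+\frac{h_i^2}{2v_i^2}\Big)\le\lambda^2\epsilon_t.
\end{equation}
In particular $R|\tau_i|\le2R\lambda\sqrt{b_T}=1/3$.

\paragraph{A real policy.}
Let $p^*$ be the linear-Gaussian policy whose importance weight at time $t$ is
\[
\ell_t^*=\prod_i\ell\big(\xi_i;\,Rn_i(\s_t),\,R|\tau_i|\big).
\]
Under this policy $\xi_i$ has variance $v_i^*=1/(1-R|\tau_i|)\le3/2$ and mean $Rv_i^*n_i(\s)$. By \eqref{eq:twoKL}, \eqref{eq:series} and \eqref{eq:natural},
\[
\EE_{\s\sim\nu_t}[\KLM{q_t(.|\s)}{p^*_t(.|\s)}]=\sum_i\Big(\kappa(v_i^*)+v_i^*R^2\frac{h_i^2}{2v_i^2}\Big)\le\frac32R^2\lambda^2\epsilon_t=\frac{\epsilon_t}{24\,b_T}.
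\]
So $p^*$ satisfies Assumption~\ref{as:main} with step-sizes $\epsilon_t^*=\epsilon_t/(24b_T)$, which sum to $1/24$.

\paragraph{Comparison of the moments.}
Let $k\ge1$ be real, and let $n$ and $\tau$ be complex with $2k|\tau|<1$. A Gaussian integral gives
\begin{align*}
\log\EE\big[|\ell(X;n,\tau)|^{2k}\big]={}&-\frac12\log(1-k\tau-k\bar\tau)+\frac k2\log(1-\tau)+\frac k2\log(1-\bar\tau)\\
&+\frac{k^2(n+\bar n)^2}{2(1-k\tau-k\bar\tau)}-\frac{kn^2}{2(1-\tau)}-\frac{k\bar n^2}{2(1-\bar\tau)}.
\end{align*}
We expand the right-hand side as an absolutely convergent power series in $n,\bar n,\tau,\bar\tau$. Negative contributions occur only for the monomials $\tau^j$ with $j\ge1$, $n^2\tau^j$ with $j\ge0$, and their conjugates. The total coefficients of these monomials are
\[
\frac{k^j-k}{2j}\ge0\qquad\text{and}\qquad\frac{k^{j+2}-k}2\ge0.
\]
All the coefficients are thus nonnegative. It follows that
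\[
\EE\big[|\ell(X;n,\tau)|^{2k}\big]\le\EE\big[\ell(X;n^*,\tau^*)^{2k}\big]
\]
whenever $|n|\le n^*$ and $|\tau|\le\tau^*<1/(2k)$. The inequality remains true for $1/(2k)\le\tau^*<1$, where the right-hand side is infinite. The right-hand side is also unchanged when $n^*$ changes sign. Since the $\xi_i$ are independent given $\s_t$, we conclude that
\[
\EE\big[|\ell_t(z)|^\alpha\,\big|\,\s_t\big]\le\EE\big[(\ell_t^*)^\alpha\,\big|\,\s_t\big]\qquad\text{for all }\alpha\ge2\text{ and }|z|\le R.
\]

\paragraph{End of the proof.}
We apply Lemma~\ref{lem:core} to $p^*$ with $\alpha_0=2$ and $Z_t=|\ell_t(z)|$. We also apply it to the policy that follows $p^*$ only at time $t$, with $Z_j=1$ for $j\ne t$. This gives
\[
\EE\big[|W(z)|^2\big]\le1+c_2(1/24)^2,\qquad\EE\big[|\ell_t(z)|^2\big]\le1+c_2(\epsilon_t^*)^2,
\]
and shows that all the partial products of $W(z)$ are square integrable. The complex Gaussian integral gives $\EE[\ell_t(z)|\s_t]=1$, and hence $\EE[W(z)]=1$. By superadditivity of $c_2^2$, both quantities in Lemma~\ref{lem:complex} are then at most $c_2(1/24)^2$. Finally, $1/24<0.047<\kappa(8/5)$, and
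\[
c_2(\kappa(8/5))^2=\Big(\frac85\cdot\frac25\Big)^{-1/2}-1=\frac14.
\]

\end{document}
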